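# Nearly Tight Guarantees for Training a Two-layer Perceptron from a Few Linear Measurements per Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear measurements of each training input are needed to learn a two-layer network to excess error $\eta$. If one random projection is applied to the whole sample, this number must grow polynomially in $1/\eta$. We let the measurements change between examples, even adaptively, and determine the minimax excess error up to logarithmic factors and a constant in one exponent. We work with the squared loss, bounded labels, inputs in the unit ball, and tanh networks whose output weights have $\ell_1$ norm at most one and whose hidden weight vectors have norm at most $B\ge1$. The measurement budget applies to training inputs only. With $k$ measurements of each of $N\ge B^5$ examples, the rate in the worst case over the input dimension and the network size is
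$$\frac{B}{\sqrt N}+\Big(\frac{B^4}{kN}\Big)^{1/3}+\exp\Big(-\Theta\big(\sqrt{(k+\log N)\log N}\,/B\big)\Big).$$
Hence, for small $\eta$, a single measurement per example suffices at the price of $\eta^{-\Theta(B)}$ examples, and $O(B^2\log(1/\eta))$ measurements make the sample size polynomial in both $B$ and $1/\eta$. For every bounded Lipschitz activation, we also bound the error on both sides by the error of band-limited approximation of the activation, up to logarithmic factors and an additive power of $1/N$.

**Keywords:** Minimax rates · Random projection · Adaptive sensing · Multi-layer perceptron

## 1 Introduction

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, let $\sigma:\mathbb R\to[-1,1]$ be a 1-Lipschitz activation function, and let $B\ge1$. We write $\mathcal H_{d,B}$ for the class of networks
$$h(x)=\sum_{j=1}^M v_j\,\sigma(w_j^Tx+b_j),\qquad \|v\|_1\le1,\quad\|w_j\|\le B,\quad b_j\in\mathbb R,\tag{1}$$
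with any number $M$ of hidden units. The examples $(x_n,y_n)_{n=1}^N$ are drawn independently from an unknown distribution $\mathcal D$ on $\mathcal X\times[-1,1]$. The generalisation error of a predictor $f$ is $L(f)=E(f(x)-y)^2$.

Suppose that the training inputs are acquired by a compressive device, which returns $k$ linear measurements of each. A programmable device need not take the same measurements every time. We therefore allow any learner of the following kind. It processes the examples in order, and receives $y_n$ together with $k$ numbers $r^Tx_n$. Each vector $r$ may be random, and may depend on everything observed so far. Finally the learner returns an arbitrary predictor $\hat f$ on $\mathcal X$. The best dimension-free guarantee available is
$$\mathcal E(k,N)=\sup_d\ \inf_{\text{learners}}\ \sup_{\mathcal D}\Big(E\,L(\hat f)-\inf_{h\in\mathcal H_{d,B}}L(h)\Big).\tag{2}$$
As in learning with limited attribute observation [9], the budget constrains training and not prediction. The zero predictor shows that $\mathcal E\le1$.

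Two quantities will govern $\mathcal E$:
$$\eta_0=\frac B{\sqrt N}+\Big(\frac{B^4}{kN}\Big)^{1/3},\qquad\omega=\sqrt{(k+\log N)\log N}.\tag{3}$$
The second is a resolution limit. Non-adaptive measurements reveal the Fourier components of the data up to a frequency of order $\omega$, and in the worst case no adaptive scheme sees further. Our main result, Theorem 9, states that for $\sigma=\tanh$ and $N\ge B^5$ the error is $\eta_0+e^{-\Theta(\omega/B)}$, up to logarithmic factors. Theorem 10 treats all activations.

Throughout, $N\ge3$ and $Z$ is a standard normal variable. The letters $c,C$ denote positive absolute constants that may change between occurrences, while numbered constants stay fixed. We use the standard concentration, symmetrisation and contraction inequalities [4, 12]. In particular, $\Pr\{\|g\|>2\sqrt m\}\le e^{-m/2}$ for $g\sim\mathcal N(0,I_m)$.

## 2 Previous work

Kabán and Thummanusarn [11] showed that the target dimension need not depend on the network size. The Gaussian case of their distortion bound is as follows.

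**Theorem 1 ([11]).** *Let $h(x)=u+\sum_jv_j\sigma(w_j^Tx)$ with $\sigma$ 1-Lipschitz, let $W$ have columns $w_j$, and let $R\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/k)$ entries. For every $x\in\mathcal X$,*
$$E_R|h(R^TRx)-h(x)|\le\|v\|_2\|W\|_{Fro}\sqrt{2/k}.$$

Their generalisation bound contains this distortion as a bias that does not decrease with $N$. Later work extends the analysis to other classes [10] and to ensembles [13]. In these works each matrix is applied to the entire sample.

### 2.1 The limit of a shared matrix

We first check that a shared matrix forces a polynomial bias, whichever algorithm is used.

**Proposition 2.** *Let $\sigma=\tanh$. If all examples are measured by one, possibly random, $k\times d$ matrix chosen in advance, then the quantity in eq. (2) is at least $c\min(1,B^2/k)$ for every $N$.*

*Proof.* Take $d=2k$, let $x$ and $w$ be uniform on the unit sphere, and let $y=h_w(x)=\tanh(Bw^Tx)$. Let $\Pi$ project onto the row space of the matrix, and put $w'=(2\Pi-I)w$. The reflection $2\Pi-I$ preserves both the law of $x$ and the measurements, so $w$ and $w'$ generate identically distributed data. The average excess error is therefore at least $\frac14E\|h_w-h_{w'}\|_{L_2}^2$.

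Bessel's inequality for the orthonormal functions $\sqrt d\,x_j$ gives $\|h_w-h_{w'}\|_{L_2}\ge\tau\|w-w'\|$, where $\tau=E[\sqrt d\,x_1\tanh(Bx_1)]$. By the Paley–Zygmund inequality, $\tau\ge c\min(1,B/\sqrt d)$. Finally, $E\|w-w'\|^2\ge2$. ∎

### 2.2 Measurements that vary between examples

One-dimensional projections identify a distribution, by the Cramér–Wold theorem [6]. The closest quantitative results known to us are the following.

Azizyan, Krishnamurthy and Singh [2] estimate a covariance matrix from an independent projection of each example, even with $k=1$, and show that a shared projection is inconsistent. Hazan and Koren [9] obtain a rate of order $\sqrt{d/(kN)}$ for linear regression from $k\ge2$ coordinates per example. Cesa-Bianchi, Shalev-Shwartz and Shamir [5] learn kernel predictors from a random number of noisy copies of each input. Their bounds depend on the second moment of a copy, which is of order $d$ for a back-projected Gaussian measurement. These results do not give dimension-free rates for the class (1), or lower bounds against arbitrary adaptive linear measurements.

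We borrow several ideas. Cancelling Gaussian noise by adding imaginary noise is due to Stefanski [15], and cutting off high frequencies is standard in errors-in-variables regression [8]. Hiding an oscillating ridge function in a random direction comes from statistical query lower bounds [7, 14]. The use of Assouad's method against adaptive sensing follows [1].

## 3 A new projection for each example

Our starting point is that a plane wave $e^{iu^Tz}$ can be estimated without bias from any number of Gaussian measurements of $z$. For an absolute constant $C_0\ge1$, define
$$q(\rho)=C_0\min(\rho^2/k,\ \rho),\qquad S(\rho)=\big(e^{q(\rho)}-1\big)^{1/2}.$$

**Lemma 3.** *Let $z\in\mathbb R^m$ with $\|z\|\le2$, and let $g_l,g_l'$, $1\le l\le k$, be independent $\mathcal N(0,I_m)$ vectors. Put $J(t)=\sum_{p\ge0}t^p/(p!)^2$ and*
$$\kappa(u)=\prod_{l=1}^kJ\Big(\frac ik\,(g_l^Tz)\;u^T(g_l+ig_l')\Big).$$
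*If $C_0$ is large enough, then for every $u\in\mathbb R^m$,*
$$E\kappa(u)=e^{iu^Tz},\qquad E|\kappa(u)-e^{iu^Tz}|^2\le S(\|u\|)^2.$$

Note that $\kappa$ depends on $z$ only through the $k$ numbers $g_l^Tz$.

*Proof.* First let $k=1$, $\rho=\|u\|$ and $X=(g^Tz)\,u^T(g+ig')$. We have
$$E\exp\big(s\,g^Tz+t\,u^T(g+ig')\big)=\exp\big(s^2\|z\|^2/2+st\,u^Tz\big).$$
Comparing the coefficients of $s^pt^p$ gives $EX^p=p!\,(u^Tz)^p$.

Cauchy–Schwarz and the Gaussian moment bounds give $\|X^p\|_{L_2}\le(C_1\rho)^pp!$. So the series for $J(iX)$ converges in $L_2$, its mean is $e^{iu^Tz}$, and $\|J(iX)-1\|_{L_2}\le e^{C_1\rho}-1$. Since the mean has modulus one,
$$E|J(iX)|^2\le1+(e^{C_1\rho}-1)^2\le\exp\big(C_0\min(\rho^2,\rho)\big).$$
For general $k$, apply this with $u/k$ to each of the independent factors. ∎

Considering the cases $k\ge\log N$ and $k<\log N$ separately, we get $q(t\omega)\le2C_0t\log N$ for $0\le t\le1$. With $c_1=1/(240C_0)$ it follows that
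$$q(4c_1\omega)\le\tfrac1{30}\log N,\qquad S(4c_1\omega)\le N^{1/60}.\tag{4}$$
This is how $\omega$ enters the upper bounds.

Next we estimate all frequencies at once. Write $\epsilon=m\log N/N$.

**Lemma 4.** *Let $m\le N$, and fix $z_n\in\mathbb R^m$ and $y_n$ with $\|z_n\|\le2$ and $|y_n|\le1$. Put*
$$\varphi_0(u)=\frac1N\sum_ne^{iu^Tz_n},\qquad\varphi_1(u)=\frac1N\sum_ny_ne^{iu^Tz_n}.$$
*From the labels and $k$ independent Gaussian measurements of each $z_n$, one can construct $\hat\varphi_0,\hat\varphi_1$ such that, with probability at least $1-1/N$, for $p=0,1$ and all $\|u\|\le4N^2$,*
$$|\hat\varphi_p(u)-\varphi_p(u)|\le\Delta(\|u\|):=C\big(S(\|u\|)\sqrt\epsilon+\epsilon\big).$$

*Proof.* The ball of radius $4N^2$ contains at most $N^{6m}$ points of the grid $N^{-2}\mathbb Z^m$. At $u=0$ the values are known. At any other grid point, put $s=S(\|u\|)$ and $T=s/\sqrt\epsilon$. Let $\kappa_n$ be the estimator of Lemma 3 for $z_n$. Clip the real and imaginary parts of $y_n^p\kappa_n(u)$ to $[-1-T,1+T]$, and average over $n$.

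Before clipping, each part has mean in $[-1,1]$ and variance at most $s^2$. Clipping moves the mean by at most $s^2/T=s\sqrt\epsilon$ and does not increase the variance. By Bernstein's inequality, the average is within $C(s\sqrt\epsilon+(1+T)\epsilon)$ of its mean, except with probability $N^{-9m}$. A union bound proves the claim on the grid.

For other $u$, round each coordinate towards zero and use the estimate at that grid point. This does not increase $\|u\|$, and it changes $\varphi_p$ by at most $2/N$. ∎

Lemma 4 depends on the dimension $m$. To remove $d$, we take all measurements inside one random subspace, and use the argument of Theorem 1. Put $\delta_m=B^2/m$ if $\sigma=\tanh$, and $\delta_m=B/\sqrt m$ otherwise.

**Lemma 5.** *Let $Q\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries. Then*
$$E_Q\inf_{h'\in\mathcal H_{m,2B}}L(h'\circ Q)\le\inf_{h\in\mathcal H_{d,B}}L(h)+C\delta_m.$$

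*Proof.* Fix $h$ and put $\bar h(x)=h(Q^TQx)$. Each $w_j^T(Q^TQ-I)x$ has mean zero and variance at most $2B^2/m$. Hence $E_Q(\bar h(x)-h(x))^2\le2B^2/m$, and so $E_QL(\bar h)\le L(h)+CB/\sqrt m$.

For tanh, Taylor's theorem also gives $|E_Q\bar h(x)-h(x)|\le B^2/m$. The identity
$$(\bar h-y)^2-(h-y)^2=(\bar h-h)^2+2(h-y)(\bar h-h)$$
then gives $E_QL(\bar h)\le L(h)+CB^2/m$.

Finally, $\bar h$ is a network on the input $Qx$ with hidden weights $Qw_j$. Deleting the units with $\|Qw_j\|>2B$ costs at most $4e^{-m/2}$ in expectation. ∎

### 3.1 The learner

The learner draws $Q$ once, and measures $x_n$ along the vectors $Q^Tg_{n,l}$, $1\le l\le k$, with independent $g_{n,l}\sim\mathcal N(0,I_m)$. These are Gaussian measurements of $z_n=Qx_n$. It then minimises an estimate of the empirical error, assembled from plane waves.

Let $\mathcal R$ denote the worst-case Rademacher complexity of a single unit. That is, with independent uniform signs $\gamma_n$,
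$$\mathcal R=\sup_{\|z_n\|\le2}E_\gamma\sup_{\|w\|\le2B,\ b\in\mathbb R}\Big|\frac1N\sum_n\gamma_n\sigma(w^Tz_n+b)\Big|.$$

**Proposition 6.** *Let $m,B,\xi_1\le N$ and $A\ge1$. Suppose that for every $b\in\mathbb R$ there is a complex measure $\mu_b$ on $[-\xi_1,\xi_1]$ with*
$$\sup_{|t|\le4B}\Big|\sigma(t+b)-\int e^{i\xi t}d\mu_b(\xi)\Big|\le\alpha,\qquad|\mu_b|(\mathbb R)\le A,\qquad\int S(4B|\xi|)\,d|\mu_b|(\xi)\le A'.$$
*Then a learner with non-adaptive measurements achieves*
$$\mathcal E(k,N)\le C\big(\delta_m+\alpha+AA'\sqrt\epsilon+A^2\epsilon+\mathcal R+Ne^{-m/2}\big).\tag{5}$$

*Proof.* We may assume $\alpha\le1$. For a network $h\in\mathcal H_{m,2B}$, let $\nu_h$ be the sum over $j$ of $v_j$ times the image of $\mu_{b_j}$ under $\xi\mapsto\xi w_j$. Then $\int e^{iu^Tz}d\nu_h(u)$ is within $\alpha$ of $h(z)$ whenever $\|z\|\le2$. Define
$$\hat F(h)=\mathrm{Re}\Big[\iint\hat\varphi_0(u+u')\,d\nu_h(u)\,d\nu_h(u')-2\int\hat\varphi_1(u)\,d\nu_h(u)\Big].$$
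The learner returns $\hat h\circ Q$, where $\hat h$ minimises $\hat F$ to within $1/N$. Restricting to rational parameters makes this choice measurable and does not change the infimum of the error.

With probability at least $1-1/N-Ne^{-m/2}$, all $\|z_n\|\le2$ and the conclusion of Lemma 4 holds. Work on this event. With $\varphi_p$ in place of $\hat\varphi_p$, the criterion would be within $C\alpha$ of
$$F(h)=\frac1N\sum_n\big(h(z_n)^2-2y_nh(z_n)\big).$$
Moreover, $\Delta(\|u+u'\|)\le\Delta(2\|u\|)+\Delta(2\|u'\|)$ and $\|\xi w_j\|\le2B|\xi|$. Therefore
$$\sup_h|\hat F(h)-F(h)|\le C\big(\alpha+AA'\sqrt\epsilon+A^2\epsilon\big).$$

Given $Q$, the mean of $F(h)$ is $L(h\circ Q)-Ey^2$. By symmetrisation, contraction and $\|v\|_1\le1$, the expected supremum of its deviation from this mean is at most $C(\mathcal R+e^{-m/2})$. The second term accounts for inputs with $\|Qx\|>2$.

Thus $\hat h$ nearly minimises $L(h\circ Q)$. The exceptional event contributes at most four times its probability, and Lemma 5 completes the proof. ∎

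## 4 Lower bounds for adaptive measurements

Both lower bounds use the following distributions. Let $g\sim\mathcal N(0,I_d)$ and $x=g/(2\sqrt d)$. Given a unit vector $w$ and a function $\phi:\mathbb R\to[-1,1]$, let $y\in\{-1,1\}$ satisfy $E[y\mid g]=\phi(w^Tg)$.

We may assume $|\hat f|\le1$, since clipping does not increase the error. Replacing $x$ by $0$ whenever $\|x\|>1$ produces an admissible distribution, and changes the expected excess error by at most
$$12Ne^{-d/2}.\tag{6}$$
So we work with the Gaussian inputs and subtract (6) at the end.

The *transcript* consists of the learner's random seed and all its observations. Let $P_w$ be its law, and let $P_0$ be its law when the labels are independent fair signs. Let $\Pi_n$ be the orthogonal projection onto the span of the measurement vectors used on example $n$. It has rank at most $k$.

Orthonormalise these vectors in the order in which they are chosen. By induction, under $P_0$ each non-redundant measurement of $g_n$ is a fresh standard normal variable. Hence
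$$E_0\big[\|\Pi_ng_n\|^2\mid\text{past}\big]\le\min(k,d),\tag{7}$$
where the past is the transcript before example $n$. The same induction shows that, given the transcript, the vectors $(I-\Pi_n)g_n$ are independent with laws $\mathcal N(0,I-\Pi_n)$.

The likelihood ratio of the complete data is $\prod_n(1+y_n\phi(w^Tg_n))$. Taking its conditional expectation gives
$$\frac{dP_w}{dP_0}=\prod_{n=1}^N(1+y_n\psi_{n,w}),\qquad\psi_{n,w}=\Phi\big(w^T\Pi_ng_n,\ 1-\|\Pi_nw\|^2\big),\tag{8}$$
where $\Phi(t,v)=E\phi(t+\sqrt vZ)$. This also holds for every initial segment of the sample, so the $n$-th factor is the conditional likelihood ratio given the past.

### 4.1 Frequencies above $\omega$

Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and is non-increasing on $[0,\infty)$. Let $K_\xi$ be the kernel with Fourier transform $\chi(\cdot/\xi)$. Define
$$\sigma_\xi=\sigma*K_\xi,\qquad a(t)=\sup_{\xi\ge t}\|\sigma-\sigma_\xi\|_\infty.\tag{9}$$
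We have $\|K_\xi\|_1=\|K_1\|_1$ and $\|K_\xi'\|_1\le C\xi$. Since $\sigma$ is 1-Lipschitz, $a(t)\le C/t$.

**Proposition 7.** *There is an absolute constant $C_2\ge1$ such that, for every 1-Lipschitz $\sigma:\mathbb R\to[-1,1]$ and every $\xi\ge C_2\omega/B$,*
$$\mathcal E(k,N)\ge\frac{c\,\|\sigma_{2\xi}-\sigma_\xi\|_\infty}{\sqrt{\log N}}-\frac CN.$$

*Proof.* For a large constant $C_3$, put
$$d=\lceil C_3(k+\log N)\rceil,\qquad\lambda=C_3\sqrt{\log N},\qquad C_2=3C_3^{3/2}.$$
Then $2\sqrt d\,\lambda/\xi\le B$, and (6) is at most $C/N$.

Let $f=\sigma_{2\xi}-\sigma_\xi$ and $s=\|f\|_\infty$, which we may assume is positive. Since $f=f*K_{4\xi}$,
$$\|f'\|_\infty\le C\xi s.\tag{10}$$
Choose $b$ with $|f(b)|\ge s/2$, set $\phi(t)=f(b+\lambda t/\xi)/s$, and draw $w$ uniformly from the unit sphere.

*Some network has error below one.* We have $|\phi(0)|\ge1/2$ and $|\phi'|\le C\lambda$, so $E\phi(Z)^2\ge c/\lambda$. With $\theta=s/(2\|K_1\|_1)\le1$,
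$$\theta\,\phi(w^Tg)=\int\sigma\Big(\frac{2\sqrt d\,\lambda}{\xi}\,w^Tx+b-t\Big)\frac{(K_{2\xi}-K_\xi)(t)}{2\|K_1\|_1}\,dt.\tag{11}$$
The mixing measure has total variation at most one. Sampling from it shows that this function is an $L_2$ limit of networks in $\mathcal H_{d,B}$. Its error is
$$1-(2\theta-\theta^2)E\phi(Z)^2\le1-cs/\lambda.\tag{12}$$

*Smoothing removes $\phi$.* Let $\gamma$ be the $\mathcal N(0,1/2)$ density. By the choice of Fourier supports, $\phi*K_{\lambda/2}=0$. Hence $\phi*\gamma=\phi*(\gamma-\gamma*K_{\lambda/2})$. The last factor has Fourier transform $G(\zeta)=(1-\chi(2\zeta/\lambda))e^{-\zeta^2/4}$, which vanishes for $|\zeta|\le\lambda/2$. By Cauchy–Schwarz and Plancherel, the $L_1$ norm of this factor is at most
$$C(\|G\|_2+\|G'\|_2)\le Ce^{-\lambda^2/32}\le N^{-2}.$$
Further smoothing cannot increase the supremum norm, so
$$|\Phi(t,v)|\le N^{-2}\quad\text{for all }t\text{ and all }v\ge1/2.\tag{13}$$
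Also, for any fixed projection $\Pi$ of rank at most $k$, concentration on the sphere gives
$$\Pr\nolimits_w\{\|\Pi w\|^2>1/2\}\le e^{-cd}\le N^{-2}.\tag{14}$$

*Every learner has error close to one or larger.* Consider the product law under which $w$ is uniform and the transcript is drawn independently from $P_0$. By eqs. (13) and (14), with probability at least $1-1/N$ the ratio (8) is at least $(1-N^{-2})^N\ge1-1/N$. So the true joint law is within total variation $2/N$ of the product law.

Under the product law, $\hat f$ is independent of $w$. Its average error is then at least $1-2\|\bar\phi\|_{L_2}$, where $\bar\phi(g)=E_w\phi(w^Tg)$. For an independent copy $w'$ of $w$,
$$\|\bar\phi\|_{L_2}^2=E\big[\phi(w^Tg)\phi(w'^Tg)\big]\le2N^{-2}.$$
Here we conditioned on $w'^Tg$ and used eqs. (13) and (14) with $\Pi=w'w'^T$. The true average error is therefore at least $1-C/N$. Comparing with eq. (12) proves the claim. ∎

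### 4.2 The total number of measurements

**Proposition 8.** *If $\sigma=\tanh$ and $N\ge B^5$, then $\mathcal E(k,N)\ge c\eta_0$.*

*Proof.* From eq. (3) and $N\ge B^5$,
$$\eta_0\le2N^{-1/15},\qquad B^2/\eta_0\ge\tfrac12\min\big(B\sqrt N,\ (B^2kN)^{1/3}\big)\ge\tfrac12N^{1/3}.\tag{15}$$
For a large constant $C_4$, take $d=\lceil C_4B^2/\eta_0\rceil$, $\beta=B/(2\sqrt d)\le1$ and $\phi(t)=\frac12\tanh(\beta t)$. Let $w$ be uniform on $\{\pm d^{-1/2}\}^d$. The regression function $\frac12\tanh(Bw^Tx)$ belongs to $\mathcal H_{d,B}$.

By Bessel's inequality, the excess error is at least $\|\hat\theta-\tau w\|^2$, where $\hat\theta=E_g[\hat f(x)g]$ and $\tau=E[Z\phi(Z)]\ge c\beta$.

Let $w^j$ be $w$ with its $j$-th sign reversed. Both partial derivatives of $\Phi$ are bounded by $\beta$, because $\partial_v\Phi=\frac12\partial_t^2\Phi$. Hence
$$|\psi_{n,w}-\psi_{n,w^j}|\le C\beta\Big(\frac{|(\Pi_ng_n)_j|+|(\Pi_nw)_j|}{\sqrt d}+\frac1d\Big).$$
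The squares of these differences sum over $j$ to at most $C\beta^2(\|\Pi_ng_n\|^2+1)/d$.

Since $|\psi|\le1/2$, the $\chi^2$ bound shows that the conditional Kullback–Leibler divergence for example $n$ is at most $2E_0[(\psi_{n,w}-\psi_{n,w^j})^2\mid\text{past}]$. The chain rule and eq. (7) give
$$\frac1d\sum_j\mathrm{KL}(P_w\|P_{w^j})\le\frac{CNB^2\min(k,d)}{d^3}\le\frac12,$$
where the last step uses eq. (15) and a large enough $C_4$.

By the inequalities of Pinsker and Jensen, the average total variation between $P_w$ and $P_{w^j}$ is at most $1/2$. So $\hat\theta_jw_j\le0$ with probability at least $1/4$, on average over $w$ and $j$. Each such coordinate contributes at least $\tau^2/d$, so the average excess error is at least $\tau^2/4\ge cB^2/d$, with $c$ independent of $C_4$.

Finally, eq. (15) gives $d\ge C_4N^{1/3}/2$. Thus (6) is at most half of this lower bound when $C_4$ is large. ∎

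## 5 Generalisation error of the compressively trained perceptron

We can now match the upper and lower bounds. Recall $\eta_0$ and $\omega$ from eq. (3).

### 5.1 Minimax error bounds

**Theorem 9.** *Let $\sigma=\tanh$. For all $B\ge1$, $k\ge1$ and $N\ge\max(3,B^5)$,*
$$c\Big(\eta_0+\frac{e^{-C\omega/B}}{\sqrt{\log N}}\Big)\ \le\ \mathcal E(k,N)\ \le\ C\big(\eta_0\log^3N+e^{-c\omega/B}\big).$$
*The upper bound is attained with non-adaptive measurements.*

*Proof.* We use the classical formula
$$\tanh t=\int_0^\infty\frac{\sin\zeta t}{\sinh(\pi\zeta/2)}\,d\zeta.$$

*Lower bound.* For $f=\sigma_{2\xi}-\sigma_\xi$, the formula gives
$$f'(0)=\int_0^\infty\Big(\chi\Big(\frac\zeta{2\xi}\Big)-\chi\Big(\frac\zeta\xi\Big)\Big)\frac{\zeta\,d\zeta}{\sinh(\pi\zeta/2)}\ge c\,\xi e^{-2\pi\xi}.$$
By eq. (10), $\|f\|_\infty\ge ce^{-2\pi\xi}$. Apply Proposition 7 with $\xi=C_2\omega/B$, and combine it with Proposition 8. The term $C/N$ is absorbed because $\mathcal E\ge c\eta_0\ge c/N$.

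*Upper bound.* Put $\xi_1=\min(c_1\omega/B,\ N)$. If $\xi_1<1$, the claim follows from $\mathcal E\le1$. Otherwise, write
$$\tanh(t+b)=\tanh b+\int_0^\infty\frac{\sin\zeta(t+b)-\sin\zeta b}{\sinh(\pi\zeta/2)}\,d\zeta$$
and restrict the integral to $[N^{-2},\xi_1]$. This defines a measure $\mu_b$ with an atom at zero, and with density of modulus at most $Ce^{-|\zeta|}/|\zeta|$ on $N^{-2}\le|\zeta|\le\xi_1$. In Proposition 6 we may take
$$\alpha=C(1/N+e^{-\xi_1}),\qquad A=C\log N.$$

Since $S(0)=0$ and $S(\rho)^2\le q(\rho)e^{q(\rho)}$, we may take
$$A'=\frac{CB}{\sqrt k}\int_0^{\xi_1}e^{q(4B\zeta)/2-\zeta}\,d\zeta.$$
The ratio $q(\rho)/\rho$ is non-decreasing. So by eq. (4), the exponent is at most the linear function $\zeta\big(\log N/(60\xi_1)-1\big)$. If $\xi_1\ge\log N$, the integral is at most 2. Otherwise we bound this linear function by its values at the endpoints. In both cases,
$$A'\le\frac{CB\log N}{\sqrt k}\big(1+N^{1/60}e^{-\xi_1}\big).$$

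Clipping the bias to $|b|\le4B+\log N$ changes a unit by at most $2N^{-2}$ on $\|z\|\le2$. The contraction inequality then gives $\mathcal R\le C(B+\log N)/\sqrt N$.

Take $m=\lceil B^2/\eta_0\rceil\le N$. By eqs. (3) and (15), each of
$$\frac{B^2}m,\qquad B\sqrt{\frac m{kN}},\qquad\frac mN,\qquad Ne^{-m/2}$$
is at most $C\eta_0$. Hence eq. (5) becomes
$$\mathcal E\le C\eta_0\log^3N\,\big(1+N^{1/60}e^{-\xi_1}\big)+Ce^{-\xi_1}.$$
By eq. (15), $\eta_0N^{1/60}\log^3N\le C$, which completes the proof. ∎

For a general activation, the function $a$ of eq. (9) takes the place of the exponential term.

**Theorem 10.** *Let $\sigma:\mathbb R\to[-1,1]$ be 1-Lipschitz. For all $B\ge1$, $k\ge1$ and $N\ge\max(3,B^5)$,*
$$\frac{c\,a(C\omega/B)}{\log^{3/2}N}-\frac CN\ \le\ \mathcal E(k,N)\ \le\ C\,a(c\omega/B)+CN^{-1/60}.$$
*In particular, $\mathcal E(1,N)\le CB/\log N$.*

*Proof. Lower bound.* Let $\xi\ge C_2\omega/B$, so that $\xi\ge1/N$. With $j_0=\lceil2\log_2N\rceil$,
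$$\|\sigma-\sigma_\xi\|_\infty\le\sum_{j=0}^{j_0-1}\|\sigma_{2^{j+1}\xi}-\sigma_{2^j\xi}\|_\infty+\frac CN.$$
Apply Proposition 7 to each term, and take the supremum over $\xi$.

*Upper bound.* We may assume that $N$ exceeds a large absolute constant. Put
$$\xi=\min\Big(\frac{c_1\omega}{3B},\ N^{1/60}\Big),\qquad T=BN^{1/60},\qquad\xi_1=2\xi+\frac1T,\qquad m=\lceil T^2\rceil.$$
Then $\xi_1\le c_1\omega/B$. Define $\mu_b$ by
$$\int e^{i\zeta t}d\mu_b(\zeta)=\sigma_\xi(t+b)\,\frac{\sin(t/T)}{t/T}.$$
The right-hand side has spectrum in $[-\xi_1,\xi_1]$ and $L_2$ norm at most $C\sqrt T$. By Plancherel, Cauchy–Schwarz and eq. (4), we may take
$$A=C\sqrt B\,N^{1/60},\qquad A'=AN^{1/60},\qquad\alpha=a\Big(\frac{c_1\omega}{3B}\Big)+CN^{-1/60}.$$
Since $B\le N^{1/5}$, we have $AA'\sqrt\epsilon+A^2\epsilon\le CN^{-1/30}\log N$. Also $\delta_m+Ne^{-m/2}\le CN^{-1/60}$.

It remains to bound $\mathcal R$. The 1-Lipschitz functions from $[-4B,4B]$ to $[-1,1]$ have a uniform $\delta$-net of log-cardinality at most $CB/\delta$. The weight vectors have a $\delta$-net of log-cardinality at most $m\log(CB/\delta)$. With $\delta=N^{-1/60}$, the maximal inequality for finite classes gives
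$$\mathcal R\le C\delta+C\sqrt{(B/\delta+m\log N)/N}\le CN^{-1/60}.$$
Now apply eq. (5). The final assertion follows from $a(t)\le C/t$ and $\omega\ge\log N$. ∎

### 5.2 The required target dimension

Let $N^*(k,\eta)$ be the least $N$ for which $\mathcal E(k,N)\le\eta$.

**Corollary 11.** *Let $\sigma=\tanh$, $B\ge1$ and $0<\eta\le cB^{-2}$, and put $\Lambda=B\log(1/\eta)$. For every $k\ge1$,*
$$\log N^*(k,\eta)=\Theta\Big(\log\frac1\eta+\frac{\Lambda^2}{k+\Lambda}\Big).\tag{16}$$
*If $k\ge CB^2\log(1/\eta)$, then, up to a factor $C\log^9(1/\eta)$,*
$$N^*(k,\eta)\ \text{ equals }\ \frac{B^2}{\eta^2}+\frac{B^4}{k\eta^3}.\tag{17}$$

*Proof.* Let $N_1$ denote the expression in (17), so that $\log N_1=\Theta(\log(1/\eta))$.

The upper bound of Theorem 9 is at most $\eta$ once $N\ge CN_1\log^9(1/\eta)$ and $\omega\ge C\Lambda$. The first condition implies $N\ge B^5$. The second holds if $\log N\ge C\Lambda^2/(k+\Lambda)$. It also follows from the first if $k\ge CB^2\log(1/\eta)$.

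Conversely, $\mathcal E$ is non-increasing in $N$. At $N=\max(3,\lceil B^5\rceil)$ it is at least a constant times $B^{-3/2}$, and so exceeds $\eta$. Theorem 9 therefore applies at $N=N^*$, and its first term gives $N^*\ge cN_1$. Next, either $\log N^*\ge1/\eta\ge\Lambda$, or its second term gives $e^{-C\omega/B}\le C\sqrt\eta$ and hence $\omega\ge c\Lambda$. In both cases $\log N^*\ge c\Lambda^2/(k+\Lambda)$. ∎

**Remarks**

1. With one measurement per example, eq. (16) gives $N^*=\eta^{-\Theta(B)}$. For $B$ above an absolute constant, the least $k$ that permits $N^*\le\eta^{-6}$ is $\Theta(B^2\log(1/\eta))$. A shared matrix needs $k\ge cB^2/\eta$ even with unlimited data, by Proposition 2. The dependence on the accuracy thus improves exponentially.

2. For $CB^2\log(1/\eta)\le k\le B^2/\eta$, eq. (17) says that only the total number of measurements matters. Up to logarithmic factors, it must be $kN=B^4/\eta^3$. Beyond this range, additional measurements save at most logarithmic factors.

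3. The lower bound of Theorem 9 does not rely on misspecification. In Proposition 8 the regression function is a network. In Proposition 7 we may use the function (11), which lies in the closure of the class, as the regression function. This replaces $s$ by $s^2$ in eq. (12), and changes only the constants in Theorem 9.

4. The exponential saving needs a smooth activation. For $\sigma(t)=\max(-1,\min(1,t))$, the second difference at the kink with step $\delta\le1$ has modulus $\delta$, whereas that of $\sigma_t$ is at most $Ct\delta^2$. Taking $\delta=c/t$ gives $a(t)\ge c/t$ for $t\ge1$. By Theorem 10, for small $\eta$ and a sample size polynomial in $B/\eta$, every scheme needs $k$ of order $B^2/\eta^2$, up to logarithmic factors.

5. The saving also needs a bound on each $\|w_j\|$. Consider tanh networks with biases, constrained only by $\|v\|_1\le1$ and $\|v\|_2\|W\|_{Fro}\le1$. Run the proof of Proposition 7 with $B=C_2\omega$ and $\xi=1$, and divide the function (11) by $B$. The sampled networks then have $|v_j|\le1/(BM)$, so they satisfy both constraints. The excess error of every learner is therefore at least $c/(\omega\sqrt{\log N})-C/N$ in the worst case. For $k\le N$, the $k^{-1/2}$ bias in [11] is thus optimal for this norm up to logarithmic factors, even among adaptive schemes.

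6. The predictor in Theorem 9 needs the $m=\lceil B^2/\eta_0\rceil$ measurements $Qx$ of a test input, so the saving concerns the training set. We make no claim that $\hat F$ can be minimised efficiently.

## 6 Conclusions

For two-layer tanh networks under the squared loss, we determined the trade-off between training examples and linear measurements per example, up to logarithmic factors and a constant in an exponent. The bias of compressive training comes from reusing one matrix. Fresh measurements remove it at a dimension-free rate, and adaptive measurements do no better at this level of precision. Weight size is known to control generalisation [3] and distortion [11]. Our results show that the norm of the individual hidden weight vectors, together with the smoothness of the activation, controls how much of each training example must be observed. The corresponding trade-off for other losses and for deeper networks remains open.
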